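# Causal versus Noncausal State at the Encoder for Finite-Alphabet Broadcast Channels with Receiver Message Side Information and Many Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper causal and noncausal state information at the encoder are compared for discrete memoryless broadcast channels with i.i.d. state and $K$ receivers, each of which knows the private messages of the others. For one receiver, Sima and Chen showed that a positive noncausal capacity forces a positive causal capacity. Serving $K$ receivers in turn divides this guarantee by $K$, and we ask whether the loss continues as $K$ grows. We show that it stops. Suppose that the input has $q$ letters, each output has $r$ letters, and the symmetric noncausal capacity is at least $c$ nats. Then the symmetric causal capacity is at least $ac^7/K^*$, where $K^*=r^{(\log q)/c}$ and $a>0$ depends only on $q$ and $r$. When $r$ is a prime power, a family of channels with exactly computed noncausal capacity shows that the worst-case causal capacity is $1/\min\{K,K^*\}$, up to factors polynomial in $c$. For such $r$, the largest noncausal capacity compatible with causal capacity $\delta$ is asymptotic to $\log q\,\log r/\log(1/\delta)$ as $\delta\to0$.

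## I. Introduction

Coding with state information at the encoder goes back to Shannon [1], who found the capacity when the state is revealed causally. The noncausal problem was raised for memories with stuck cells [2] and solved by Gelfand and Pinsker [3] (see also [4]). Both models have been carried over to broadcast channels [5]. Broadcast channels with receiver message side information (BCSI) were treated without state in [6] and with state in [7]. Sending a common message to several receivers with noncausal state was studied in [8], [9]. Its capacity has no known single-letter formula, even for two receivers.

In [10], Sima and Chen proposed polar codes for two-receiver BCSI with noncausal state. Their chaining construction leaves a block whose state-dependent frozen bits must be delivered in a separate phase, which uses the state causally. This step rests on [10, Lemma 1]: a point-to-point channel with positive noncausal capacity has positive causal capacity. Each receiver is given its own phase, so with $K$ receivers the overhead would grow with $K$. One could instead multicast the whole block once, at the causal common-message capacity. This suggests the following question. *If many receivers can all be served at rate $c$ with noncausal state, can they all be served with causal state at a positive rate that does not depend on their number?*

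The known comparisons of the two kinds of state information do not answer this. For one receiver, Jafar [11] bounded the difference of the capacities by the entropy of the state. The strong functional representation lemma of Li and El Gamal [12] gives another additive bound for one receiver, which is vacuous at small rates. Lapidoth, Ni, and Wang [13] recently proved that the two capacity regions of a bipartite network coincide if the receivers also know the state. For independent binary interferences unknown to the receivers, the benefit of state information vanishes as the number of receivers grows [8]. We are not aware of an earlier lower bound on the causal capacity, in terms of the noncausal one, that is uniform in the number of receivers and the state alphabet.

In this paper we answer the question affirmatively for fixed input and output alphabet sizes $q$ and $r$. When $r$ is a prime power we also determine the worst case. Time sharing is then optimal in the worst case, up to a factor of order $(1+\log K)^2$, until $K$ reaches $K^*=r^{(\log q)/c}$. Further receivers cost at most a factor polynomial in $c$. For binary inputs and outputs, with $c$ in bits, the worst causal capacity is of order $c^2$ for one receiver. For arbitrarily many receivers it is $2^{-1/c}$, up to a polynomial factor. No bound uniform in $K$ survives if either alphabet is allowed to grow.

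The difficulty is that the noncausal capacity has no formula to start from, so we work directly with arbitrary codes. The receivers are given a description of the state so informative that the codeword adds little to their ability to predict their outputs. We then show that, when the causal capacity is small, the input has almost no effect on the outputs even given this description.

Several ingredients are borrowed. The description solves a variant of the information bottleneck problem [14], and we use the optimality conditions of rate-distortion theory [15]. The single-letterization follows the converse for source coding with a helper [16], and one sampling step resembles the likelihood encoder [17]. The matching channels use coset coding as in [2], with one linear code shared by all terminals as in [18], [19], together with a rank-metric code [20].

Section II gives the model. Section III treats time sharing. Section IV contains the uniform bound, the matching channels, and an extension to unequal rates. Section V concludes.

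## II. Models and Notations

### A. Channel Model

The input alphabet $\mathcal X$ has $q\ge2$ letters, and each of the $K$ receivers has an output alphabet of $r\ge2$ letters. The states $S^{1:n}=(S^1,\dots,S^n)$ are i.i.d. with a positive pmf $P_S$ on an arbitrary finite set $\mathcal S$. The channel is memoryless, with marginal $W_j(y|x,s)$ to receiver $j$. The receivers do not observe the state, and there is no feedback. Logarithms are natural, and rates are in nats unless stated otherwise.

The message tuple $M=(M_0,M_1,\dots,M_K)$ has independent uniform components of rates $R_0,\dots,R_K$ and is independent of the states. Receiver $j$ wants $(M_0,M_j)$ and knows the remaining components. A noncausal encoder computes $X^{1:n}$ from $(M,S^{1:n})$, and a causal encoder computes $X^i$ from $(M,S^{1:i})$. Achievability refers to vanishing average error probability.

The symmetric capacities $C_{\rm nc}$ and $C_{\rm c}$ are the suprema of $\min_{1\le j\le K}(R_0+R_j)$ over the tuples achievable with noncausal and causal state, respectively. For fixed $q,r$ and $0<c\le\log\min\{q,r\}$, define

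$$F(c,K)=\inf\{C_{\rm c}:\ C_{\rm nc}\ge c\},\qquad K^*(c)=r^{(\log q)/c},\tag{1}$$

where the infimum is over all $K$-receiver channels with any finite state alphabet.

### B. Shannon Strategies

Let $T$ be a random map from $\mathcal S$ to $\mathcal X$, independent of $S$, and let $X=T(S)$. Then $I(T;Y_j)$ is concave in $P_T$. The following facts are standard (see [1], [6]).

**Proposition 1.**

(i) Codes achieving a rate tuple satisfy $n(R_0+R_j)\le I(M;Y_j^{1:n})+o(n)$ for all $j$.

(ii) The causal capacity region consists of the tuples such that $R_0+R_j\le I(T;Y_j)$ for all $j$, for some $P_T$. Hence $C_{\rm c}=\max_{P_T}\min_jI(T;Y_j)$.

(iii) $C_{\rm c}$ and $C_{\rm nc}$ equal the respective capacities for a common message alone.

*Proof.* Part (i) is Fano's inequality. For a causal code, $I(M;Y_j^{1:n})\le\sum_iI(M,S^{1:i-1};Y^i_j)$, and $(M,S^{1:i-1})$ acts on $Y_j^i$ only through a map independent of $S^i$. Concavity gives the converse in (ii). For achievability, draw a random sequence of maps for each message tuple, and note that receiver $j$ searches among only $e^{n(R_0+R_j)}$ of them. Finally, a noncausal code of length $n$ defines a stateless channel with input $M$. Random coding over it achieves the common rate $\frac1n\min_jI(M;Y_j^{1:n})$, which together with (i) and (ii) gives (iii). ∎

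A *randomized strategy* is a conditional pmf $\phi(x|s)$. It is a mixture of maps from $\mathcal S$ to $\mathcal X$. Denote the resulting output at receiver $j$ by $Y_j^\phi$ and its pmf by $P_j^\phi$. If a fair bit $B$ selects between $\phi$ and $\phi'$, Pinsker's inequality gives

$$I(T;Y_j)\ge I(B;Y_j)\ge\tfrac18\|P_j^\phi-P_j^{\phi'}\|_1^2.\tag{2}$$

By the minimax theorem, there is a pmf $\mu$ on the receivers such that $\sum_j\mu_jI(T;Y_j)\le C_{\rm c}$ for every $P_T$. We fix this $\mu$ and write $\mathbb E_J$ for the average over $J\sim\mu$. Then (2) yields the following.

**Proposition 2.** For all randomized strategies $\phi,\phi'$, we have $\mathbb E_J\|P_J^\phi-P_J^{\phi'}\|_1^2\le8C_{\rm c}$.

## III. Time Sharing among the Receivers

We begin with the simpler bound obtained by serving one receiver at a time. For $K=1$ it is a quantitative form of [10, Lemma 1].

**Theorem 1.** Every $K$-receiver channel satisfies

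$$C_{\rm c}\ge\frac{C_{\rm nc}^2}{2r^2K\log^2q}.$$

*Proof.* Fix $j$ and let $\epsilon(s)=1-\sum_y\min_xW_j(y|x,s)$. In state $s$, the channel can be realized so that it ignores its input with probability $1-\epsilon(s)$. Therefore

$$I(M;Y_j^{1:n})\le\sum_iI(X^i;Y^i_j|S^i)\le n\,\mathbb E\epsilon(S)\log q,$$

and $C_{\rm nc}\le\mathbb E\epsilon(S)\log q$. Since $\epsilon(s)\le\sum_y[\max_xW_j(y|x,s)-\min_xW_j(y|x,s)]$, some $y$ satisfies

$$\mathbb E\big[\max_xW_j(y|x,S)-\min_xW_j(y|x,S)\big]\ge\frac{C_{\rm nc}}{r\log q}.$$

Apply (2) to the two maps attaining this maximum and minimum. We obtain a pmf $P_T$ with $I(T;Y_j)\ge C_{\rm nc}^2/(2r^2\log^2q)$. Mixing these $K$ pmfs equally and using concavity proves the theorem. ∎

## IV. BCSI with Arbitrarily Many Receivers

In this section the factor $K$ is removed from Theorem 1. Let $\omega(t)=t\log(er/t)$, with $\omega(0)=0$. This function is concave and increasing on $[0,1]$.

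**Theorem 2.** Consider a channel with any number of receivers and any finite state alphabet. Let $\beta>0$ be such that $\tau:=3(r^{\beta+1}C_{\rm c})^{1/3}\le1$. Then

$$C_{\rm nc}\le\frac{\log q}{\beta}+\omega(\tau).\tag{3}$$

**Theorem 3.** Fix $q,r\ge2$. There are constants $a,b>0$, depending only on $q$ and $r$, such that for $0<c\le\log\min\{q,r\}$,

$$\frac{a\,c^2}{K}\le F(c,K)\le\frac{b\,c^2(1+\log K)^2}{K}\qquad\text{if }K\le K^*(c),\tag{4}$$

$$\frac{a\,c^7}{K^*(c)}\le F(c,K)\le\frac{b}{K^*(c)}\qquad\text{if }K\ge K^*(c).\tag{5}$$

Both lower bounds hold for every $r$ and every $K$. The upper bounds require $r$ to be a prime power. For such $r$, as $\delta\to0$,

$$\sup\{C_{\rm nc}:\ C_{\rm c}\le\delta\}=(1+o(1))\,\frac{\log q\,\log r}{\log(1/\delta)},\tag{6}$$

where the supremum is over channels with any number of receivers.

**Remark 1.** For general $r$, the proof gives "$\le$" in (6). It gives "$\ge$" with $r$ replaced by the largest prime power not exceeding $r$.

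The upper bounds come from the following memory with stuck cells. Let $r$ be a prime power, and let $d\ge1$, $2\le q\le r^d$, and $0<\theta\le1$. The state of a cell is a list $(A_x)_{x\in\mathcal X}$ of row vectors in $\mathbb F_r^d$.

- With probability $\theta$ the cell is *free*, and the list is a uniformly random $q$-tuple of distinct vectors.
- Otherwise the cell is *stuck*, and all entries equal a single uniformly random vector.

The input $X$ selects the vector $A_X$. There is one receiver for each one-dimensional subspace of $\mathbb F_r^d$, so there are $K_d=(r^d-1)/(r-1)$ receivers. If the column vector $\sigma_j$ spans the $j$-th subspace, receiver $j$ reads

$$Y_j=A_X\sigma_j\in\mathbb F_r.$$

**Proposition 3.** For this channel,

$$C_{\rm nc}=\frac{\theta\log q}{d},\qquad C_{\rm c}\le\frac{\theta^2(q-1)}{K_d}.$$

*Proof.* *Causal state.* Fix a map $T=t$, and let $\upsilon$ be the uniform pmf on $\mathbb F_r^d$. A given vector appears in a free list with probability $qr^{-d}$. Hence $A_X$ has pmf $P=(1-\theta)\upsilon+\theta P'$ with $P'\le q\upsilon$, and $\chi^2(P\|\upsilon)\le\theta^2(q-1)$. For a nontrivial additive character $\psi$ of $\mathbb F_r$, Parseval's identity gives

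$$\chi^2(P\|\upsilon)=\sum_{\sigma\ne0}|\mathbb E\psi(A_X\sigma)|^2=\sum_j\sum_{\lambda\ne0}|\mathbb E\psi(\lambda Y_j)|^2=\sum_j\chi^2(P_{Y_j|T=t}\|\mathrm{unif}).$$

Now $I(T;Y_j)$ is at most the average of $D(P_{Y_j|T=t}\|\mathrm{unif})$ over $t$, and $D\le\chi^2$. Thus $\sum_jI(T;Y_j)\le\theta^2(q-1)$ for every $P_T$.

*Noncausal converse.* Let $\mathbf A(x^{1:n})$ be the $n\times d$ matrix whose rows are the vectors selected by $x^{1:n}$, and put $\mathbf A=\mathbf A(X^{1:n})$. Condition on $M$ and on the set of free cells, of size $n'$. Each row of $\mathbf A$ must lie in its list, so every value of $\mathbf A$ has probability at most $q^{n'}r^{-nd}$. Hence $H(\mathbf A|M)\ge nd\log r-n\theta\log q$. Number the receivers so that $\sigma_1,\dots,\sigma_d$ form a basis. Their outputs determine $\mathbf A$, so

$$\sum_{j=1}^dI(M;Y_j^{1:n})\le nd\log r-H(\mathbf A|M)\le n\theta\log q.$$

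*Noncausal achievability.* Fix $\theta'<\theta$ and $0<R<\theta'(\log q)/d$. Let $k=\lfloor nR/\log r\rfloor$, with $n$ so large that $k\ge d$. Identify $\mathbb F_{r^k}$ with the column space $\mathbb F_r^k$, and choose $\alpha_1,\dots,\alpha_d\in\mathbb F_{r^k}$ linearly independent over $\mathbb F_r$. For a common message $m\in\mathbb F_{r^k}$, form the $k\times d$ matrix $\Phi(m)=[\alpha_1m,\dots,\alpha_dm]$. For every $\sigma\ne0$, the map $m\mapsto\Phi(m)\sigma$ is multiplication by a nonzero field element, and so it is invertible.

Draw independent uniform matrices $G\in\mathbb F_r^{k\times n}$ and $\Gamma\in\mathbb F_r^{k\times d}$. The encoder looks for $x^{1:n}$ such that

$$G\,\mathbf A(x^{1:n})=\Phi(m)+\Gamma.\tag{7}$$

If it succeeds, receiver $j$ computes $GY_j^{1:n}-\Gamma\sigma_j=\Phi(m)\sigma_j$ and recovers $m$.

With probability tending to one there are $n'\ge\theta'n$ free cells. Condition on such a set of free cells. Let $x^{1:n}$ and $\tilde x^{1:n}$ be independent and uniform, and let $\kappa$ be the probability that $G\mathbf A(x^{1:n})=G\mathbf A(\tilde x^{1:n})$, averaged also over $G$ and the lists. If the rows of $\mathbf A(x^{1:n})-\mathbf A(\tilde x^{1:n})$ span a space of dimension $u$, this event has probability $r^{-ku}$ over $G$.

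These rows are independent, and they vanish at stuck cells. At a free cell the row is zero with probability $1/q$ and is otherwise uniform over the nonzero vectors. It therefore lies in a given $u$-dimensional subspace with probability

$$\frac1q\Big(1+(q-1)\frac{r^u-1}{r^d-1}\Big)\le q^{u/d-1}.$$

The inequality holds because $r^d\ge q$ and, by concavity of $t^{u/d}$, the ratio $(t^{u/d}-1)/(t-1)$ is nonincreasing for $t>1$. Summing over the finitely many possible row spaces $U$ gives

$$r^{kd}\kappa\le1+\sum_{U\ne\mathbb F_r^d}\big(r^kq^{-n'/d}\big)^{d-\dim U}=1+o(1).$$

Given $G$ and the lists, the number of values of $G\mathbf A(x^{1:n})$ is at least the reciprocal of the conditional collision probability. By Jensen's inequality its expectation is at least $1/\kappa$. The right side of (7) is uniform and independent of $G$ and the lists. Hence (7) is solvable with probability at least $1/(r^{kd}\kappa)\to1$. Fixing good choices of $G$ and $\Gamma$ completes the proof. ∎

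**Remark 2.** With $q=r=2$ and $\theta=1$, the $2^d-1$ receivers can share $1/d$ bit noncausally, but at most $1/(2^d-1)$ nat causally.

**Remark 3.** Both alphabets must be bounded for a guarantee uniform in $K$. Take $\theta=1$. For $q=d=2$ and $r\to\infty$, we have $C_{\rm nc}=\frac12$ bit and $C_{\rm c}\to0$. For $r=2$, $q=\lfloor2^{(1-\epsilon)d}\rfloor$ with $0<\epsilon<1$, and $d\to\infty$, we have $C_{\rm nc}\to1-\epsilon$ bit and $C_{\rm c}\to0$.

### A. A Description of the State for the Receivers

We return to an arbitrary channel and fix $\beta>0$. The first lemma constructs the description. Property (9) says that further information about the state, together with a free choice of the input, lowers the average output entropy by at most $1/\beta$ per nat.

**Lemma 1.** There are a finite-valued random variable $Z$, with pmf $\pi$ and joint pmf $P_{S,Z}(s,z)=P_S(s)\pi(z)\rho_z(s)$, and a map $x(z)\in\mathcal X$, with the following properties. Let $Y_j^*$ be the output of receiver $j$ for input $x(Z)$ and state $S$. First,

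$$\sum_{s,z}P_S(s)\pi(z)\rho_z(s)^2\le r^\beta.\tag{8}$$

Second, let $V$ be any finite-valued random variable jointly distributed with $S$, and let $Y_j$ be the output when the input is a function of $V$. Then

$$\beta\,\mathbb E_JH(Y_J|V)+I(V;S)\ \ge\ \beta\,\mathbb E_JH(Y_J^*|Z)+I(Z;S).\tag{9}$$

*Proof.* Call $z=(x,Q_1,\dots,Q_K)$ a *predictor* if $x\in\mathcal X$ and each $Q_j$ is a pmf on the output alphabet. Write $x(z)=x$, and define

$$\ell_z(s)=-\sum_{j,y}\mu_jW_j(y|x,s)\log Q_j(y),\qquad g_z(s)=e^{-\beta\ell_z(s)}\in[0,1],$$

with $0\log0=0$. The map $z\mapsto g_z$ is continuous on a compact set, so the convex hull of its range is compact. Let $g=\sum_z\pi(z)g_z$, a finite mixture, maximize $\mathbb E\log g(S)$ over this hull. A predictor with all $Q_j$ uniform has $g_z\equiv r^{-\beta}$. Hence the maximum is finite and $g>0$.

For every predictor put $\rho_z=g_z/g$. Differentiating $\mathbb E\log[(1-t)g(S)+tg_z(S)]$ at $t=0$ gives

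$$\mathbb E\rho_z(S)\le1.\tag{10}$$

Since $\sum_z\pi(z)\rho_z\equiv1$, equality holds in (10) on the support of $\pi$. Thus $P_S(s)\pi(z)\rho_z(s)$ is a pmf with marginals $P_S$ and $\pi$. As $\rho_z\le1/g$, the left side of (8) is at most $\mathbb E[1/g(S)]$. By (10) for the uniform predictor, this is at most $r^\beta$.

Let $\Lambda=-\mathbb E\log g(S)$. Cross entropy is at least entropy, so

$$I(Z;S)=\mathbb E\log\rho_Z(S)=\Lambda-\beta\,\mathbb E\ell_Z(S)\le\Lambda-\beta\,\mathbb E_JH(Y_J^*|Z).$$

The right side of (9) is therefore at most $\Lambda$.

Next, for a value $v$ of $V$, let $z$ consist of the input used at $v$ and the pmfs $Q_j=P_{Y_j|V=v}$. Then $\mathbb E[\ell_z(S)|V=v]=\mathbb E_JH(Y_J|V=v)$. By Jensen's inequality and (10),

$$\mathbb E\Big[\log\frac{P_S(S)\rho_z(S)}{P_{S|V}(S|v)}\,\Big|\,V=v\Big]\le0.$$

Expanding $\log\rho_z=-\beta\ell_z-\log g$ and averaging over $v$ shows that the left side of (9) is at least $\Lambda$. ∎

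The second lemma shows that, for a small causal capacity, the input hardly matters even when $Z$ is known. Here the input of a strategy $\phi$ is conditionally independent of $Z$ given $S$.

**Lemma 2.** For every randomized strategy $\phi$,

$$\bar\tau:=\tfrac12\,\mathbb E_J\sum_z\pi(z)\big\|P_{Y_J^*|Z=z}-P_{Y_J^\phi|Z=z}\big\|_1\le3\,(r^{\beta+1}C_{\rm c})^{1/3}.$$

*Proof.* Define

$$\Delta_{j,z}(s)=W_j(\cdot|x(z),s)-\sum_x\phi(x|s)W_j(\cdot|x,s).$$

The entries of this vector sum to zero, and its $\ell_1$ norm is at most $2$. Moreover,

$$P_{Y_j^*|Z=z}-P_{Y_j^\phi|Z=z}=\sum_sP_S(s)\rho_z(s)\Delta_{j,z}(s).\tag{11}$$

Draw $z_1,\dots,z_N$ independently from $\pi$, and set

$$\bar\rho(s)=\frac1N\sum_{l=1}^N\rho_{z_l}(s),\qquad w_l(s)=\frac{\rho_{z_l}(s)}{N\max\{2,\bar\rho(s)\}}.$$

Then $\sum_lw_l(s)\le1$. Using $(t-2)^+\le(t-1)^2/4$, we also have

$$\sum_l\Big|\frac{\rho_{z_l}(s)}N-2w_l(s)\Big|=(\bar\rho(s)-2)^+\le\frac{(\bar\rho(s)-1)^2}4.\tag{12}$$

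For each $s$, $\bar\rho(s)$ is an average of $N$ independent variables of mean one. By (8), the expectation of the right side of (12), over the samples and an independent $S\sim P_S$, is at most $r^\beta/(4N)$.

Fix the samples and put $\eta_{j,l}=\sum_sP_S(s)w_l(s)\Delta_{j,z_l}(s)$. For $\mathcal A\subseteq\{1,\dots,N\}$, define a strategy $\phi_{\mathcal A}$ as follows. In state $s$ it sends $x(z_l)$ with probability $w_l(s)$, for each $l\in\mathcal A$. With the remaining probability it follows $\phi$. Its output pmf is $P_j^\phi+\sum_{l\in\mathcal A}\eta_{j,l}$.

Apply Proposition 2 to $\phi_{\mathcal A}$ and $\phi_{\mathcal A^c}$. A vector $\eta$ whose entries sum to zero satisfies $\|\eta\|_2^2\le\frac12\|\eta\|_1^2$, so

$$\mathbb E_J\Big\|\sum_{l\in\mathcal A}\eta_{J,l}-\sum_{l\notin\mathcal A}\eta_{J,l}\Big\|_2^2\le4C_{\rm c}.$$

Averaging over all subsets $\mathcal A$ cancels the cross terms and gives $\mathbb E_J\sum_l\|\eta_{J,l}\|_2^2\le4C_{\rm c}$. By the Cauchy–Schwarz inequality,

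$$\mathbb E_J\sum_l\|\eta_{J,l}\|_1\le2\sqrt{NrC_{\rm c}}.\tag{13}$$

By (11), $2\bar\tau$ is the expectation over the samples of

$$\mathbb E_J\sum_l\Big\|\sum_sP_S(s)\frac{\rho_{z_l}(s)}N\Delta_{J,z_l}(s)\Big\|_1.$$

Replace $\rho_{z_l}/N$ by $2w_l$. Bounding the resulting sum by (13) and the error by (12), we get

$$\bar\tau\le2\sqrt{NrC_{\rm c}}+\frac{r^\beta}{4N}\qquad\text{for every }N\ge1.$$

Let $\xi=(r^{\beta+1}C_{\rm c})^{1/3}$. If $0<\xi\le1$, take $N=\lfloor r^\beta/\xi\rfloor\ge r^\beta/(2\xi)$, which gives $\bar\tau\le2\xi+\xi/2$. If $\xi=0$, let $N\to\infty$. If $\xi>1$, the claim follows from $\bar\tau\le1$. ∎

### B. Proofs of the Capacity Bounds

*Proof of Theorem 2.* Consider any noncausal code. Generate $Z^{1:n}$ from $S^{1:n}$ through the memoryless channel $P_{Z|S}$ of Lemma 1, using fresh randomness. Since $M$ is independent of $Z^{1:n}$,

$$I(M;Y_j^{1:n})\le H(Y_j^{1:n}|Z^{1:n})-H(Y_j^{1:n}|M,Z^{1:n}).\tag{14}$$

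To bound the last term, identify

$$V^i=(M,X^{1:n},Z^{1:n},S^{1:i-1}).$$

The states are independent, so the chain rule gives

$$\sum_iI(V^i;S^i)=I(M,X^{1:n},Z^{1:n};S^{1:n})\le nI(Z;S)+n\log q.\tag{15}$$

The past outputs $Y_j^{1:i-1}$ are produced from $(X^{1:i-1},S^{1:i-1})$ with independent noise. They are therefore conditionally independent of $Y_j^i$ given $V^i$, and

$$H(Y_j^{1:n}|M,Z^{1:n})\ge\sum_iH(Y^i_j|Y_j^{1:i-1},V^i)=\sum_iH(Y_j^i|V^i).$$

The input $X^i$ is a function of $V^i$, so (9) applies to each $V^i$. Summing over $i$ and using (15),

$$\mathbb E_JH(Y_J^{1:n}|M,Z^{1:n})\ge n\,\mathbb E_JH(Y_J^*|Z)-\frac{n\log q}\beta.\tag{16}$$

For the other term in (14), we have $H(Y_j^{1:n}|Z^{1:n})\le\sum_iH(Y^i_j|Z^i)$. Since $X^i\to S^i\to Z^i$ is a Markov chain, $(Z^i,Y_j^i)$ is distributed as $(Z,Y_j^\phi)$ with $\phi=P_{X^i|S^i}$.

Two pmfs on $r$ letters at total variation distance $t$ have entropies differing by at most $h(t)+t\log r\le\omega(t)$, where $h$ is the binary entropy. This follows from Fano's inequality applied to a maximal coupling. Lemma 2 and the concavity and monotonicity of $\omega$ now give

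$$\mathbb E_JH(Y_J^i|Z^i)\le\mathbb E_JH(Y_J^*|Z)+\omega(\tau).\tag{17}$$

Combining (14), (16), and (17),

$$\min_jI(M;Y_j^{1:n})\le\mathbb E_JI(M;Y_J^{1:n})\le n\Big(\frac{\log q}\beta+\omega(\tau)\Big).$$

Proposition 1(i) completes the proof. ∎

*Proof of Theorem 3.* The lower bound in (4) is Theorem 1. For the lower bound in (5), suppose that $C_{\rm nc}\ge c$ and take $\beta=1+(\log q)/c$. Then $\tau^3=27r^2K^*(c)\,C_{\rm c}$. If $\tau>1$, then $\tau^3\ge(c/\log q)^7$. Otherwise (3) and the inequality $\log t\le7t^{1/7}$ give

$$7(er)^{1/7}\tau^{6/7}\ge\omega(\tau)\ge c-\frac{\log q}\beta=\frac{c^2}{c+\log q}\ge\frac{c^2}{2\log q}.$$

In both cases $\tau^3$ is at least $c^7$ times a positive constant depending only on $q$ and $r$.

For the upper bounds, let

$$L=\min\{K,K^*(c)\},\quad d=\max\{1,\lfloor\log_rL\rfloor\},\quad q'=\min\{q,r^d\},\quad\theta=\frac{cd}{\log q'}.$$

We have $d\le(\log q)/c$ and $c\le\log r$, so $\theta\le1$. Also $L/r^2\le K_d\le K$. Take the channel of Proposition 3 with $q'$ inputs, and duplicate inputs and receivers until there are $q$ and $K$ of them. By Proposition 1(iii), this changes neither capacity. The channel has $C_{\rm nc}=c$ and

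$$C_{\rm c}\le\frac{(q-1)r^2}{\log^22}\cdot\frac{c^2d^2}{L}.$$

Using $d\le1+\log_rK$ gives (4), and using $cd\le\log q$ gives (5).

Finally, let $\delta$ be small and define $\beta$ by $r^{\beta+1}\delta=(\log(1/\delta))^{-6}$. Then $\beta\sim\log(1/\delta)/\log r$. If $C_{\rm c}\le\delta$, then $\tau\le3(\log(1/\delta))^{-2}$, so $\omega(\tau)=o(1/\log(1/\delta))$. Hence (3) gives "$\le$" in (6). Proposition 3 with $\theta=1$ and $d=1+\lceil\log_r((q-1)/\delta)\rceil$ gives "$\ge$". ∎

### C. Receivers with Unequal Rates

The guarantee can be made to depend on each receiver's own noncausal rate, so that weak receivers do not hold back strong ones.

**Theorem 4.** Fix $q,r\ge2$. There is $a'>0$, depending only on $q$ and $r$, with the following property. Suppose that $(R_0,\dots,R_K)$ is achievable with noncausal state and that $c_j=R_0+R_j>0$ for all $j\ge1$. Then the private rates

$$R'_j=\frac{a'c_j^{\,9}}{K^*(c_j)},\qquad j=1,\dots,K,$$

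are simultaneously achievable with causal state.

*Proof.* For $k\ge1$, let

$$\mathcal G_k=\Big\{j:\ \frac{\log q}{k+1}<c_j\le\frac{\log q}k\Big\}.$$

These sets partition the receivers, since $c_j\le\log q$. Suppose $\mathcal G_k$ is nonempty. Fix the private messages of the other receivers at values for which the error probability is at most its average. This shows that the channel to $\mathcal G_k$ has $C_{\rm nc}\ge(\log q)/(k+1)$. By the lower bound in (5), which holds for any number of receivers, some $P_{T_k}$ satisfies

$$I(T_k;Y_j)\ge a\Big(\frac{\log q}{k+1}\Big)^7r^{-(k+1)}\ge\frac{a\,(c_j/2)^7}{r\,K^*(c_j)}\qquad\text{for all }j\in\mathcal G_k.$$

Mix the pmfs $P_{T_k}$ with weights $1/(k(k+1))$, assigning any remaining mass arbitrarily. For $j\in\mathcal G_k$ the weight is at least $c_j^2/(2\log^2q)$. Concavity and Proposition 1(ii) give the result. ∎

## V. Conclusion

In this paper the implication from noncausal to causal communication used in [10] was shown to hold uniformly in the number of receivers and the state alphabet, for fixed input and output alphabets. In particular, when $C_{\rm nc}\ge c$, a long block can be delivered causally to all receivers with a number of channel uses per bit that is bounded in terms of $c$, $q$, and $r$ alone. For prime power $r$ the bound is sharp in the exponent. The worst case follows time sharing up to $r^{(\log q)/c}$ receivers and then levels off, and it is approached by a memory with stuck cells read through linear forms. The exact polynomial factor in (5), and the constant in (6) when $r$ is not a prime power, remain open.
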